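\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Quantum Slow Feature Analysis with Phase Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow Feature Analysis whitens a dataset and keeps the directions in which points of the same class differ least. Kerenidis and Luongo gave a quantum algorithm for it, analysed through general theorems on inverses and products of block-encoded matrices. We give an elementary proof whose only subroutines are phase estimation and amplitude amplification and estimation. It consists of one short lemma, used three times. The original theorem needs a correction: a QRAM query lower bound shows that its running time, read literally, is false. Our bound replaces the threshold in its denominator by a least singular value, and is tight on the counterexample. For thresholds at most $1$, it recovers the published formula under the normalization that the original proof requires.
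\end{abstract}

\section{Introduction}

Many methods of dimensionality reduction compare two covariance matrices. Slow Feature Analysis (SFA) compares that of the data $X$ with that of the within-class differences $\dot X$. Kerenidis and Luongo \cite{KL18} designed a quantum version, QSFA, for use in a classifier of handwritten digits. Their main result \cite[Theorem 3]{KL18} says that the state of the slow features $Y$ of the whitened data $Z$ can be prepared, with error $\epsilon$, in time
\begin{equation}\label{printed}
\tilde O\left(\Big(\kappa(X)\mu(X)\log(1/\epsilon)+\frac{\mu(X)+\mu(\dot X)}{\delta\theta}\Big)\frac{\norm{Z}_F}{\norm{Y}_F}\right),
\end{equation}
and that a further factor $1/\eta$ gives $\norm{Y}_F$ with relative error $\eta$. Here $\theta$ is the threshold for slowness and $\delta$ is its relative precision. The other symbols are defined below.

Our first contribution is a short proof of this theorem in a corrected form (Theorem \ref{main}). We build three reflections by phase estimation. The first whitens the data. The second reflects about the column space of $X$ and $\dot X$ stacked together. The third, built from the second, separates slow features from fast ones. The proof needs no inversion routine, variable-time amplification, polynomial approximation or quantum signal processing.

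Our second contribution is to show that a correction is unavoidable. With the definitions of \cite{KL18}, no algorithm runs in time \eqref{printed} (Theorem \ref{lower}). The formula becomes true for $\theta\le1$ when the threshold in its denominator is measured on the scale that the original proof requires (Corollary \ref{recover}). Eigenvalues between $\theta$ and $(1+\delta)\theta$, if there are any, also need care. Our algorithm keeps them with weights in $[0,1]$, and weights in $\{0,1\}$ cost an extra factor (Corollary \ref{sharp}).

We work in the model of \cite{KL18}. The entries of each matrix and their partial norms are stored in a QRAM, which can be read in superposition. As there, we neglect the rounding of stored numbers and gates. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and the other parameters, including $1/\epsilon$ and $1/\eta$.

\paragraph{Previous work}
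The proof in \cite{KL18} adapts the projection procedure of \cite{KP17b}. It is brief because it calls on the matrix arithmetic of \cite{CGJ19,GSLW19}, which includes negative powers, products and variable-time amplification. Gily\'en, Su, Low and Wiebe \cite[Section 3.8]{GSLW19} sketch how to perform the steps of QSFA by singular value transformation. A quantum-inspired classical algorithm appears in \cite{CXB20}.

The closest work is that of Ahammad \cite{Aha26}, who transforms the generalized singular values of a pair of matrices by reflecting about the column space of their stack. That paper also estimates these values by phase estimation and treats discriminant analysis. We use the same reflection, whose geometry goes back to Paige and Saunders \cite{PS81}. The analysis in \cite{Aha26} passes through the CS decomposition, principal angles, invariant planes and signal-processing phases. Here the identities \eqref{cayley} and \eqref{walk} take their place. The lower bounds of \cite{Aha26} show that conditioning and precision multiply when the input is a block encoding. Theorem \ref{lower} shows this for SFA when the algorithm can also read the stored entries and norms.

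The other ingredients are also known. The walk in Lemma \ref{reflect} is that of \cite{Sze04,LC19}. Reflections are built by phase estimation in \cite{MNRS11}, and used inside a second phase estimation in \cite{BR12}. Our whitening step is the quantum polar decomposition of \cite{LBD20}; see also \cite{GSLW19,QR21}. Random thresholds are used in \cite{TS13}. What we add is the short route from these ideas to QSFA, and the correction of its statement.

\paragraph{Classical Slow Feature Analysis}
The rows of $X\in\mathbb R^{n\times d}$ are labelled points. The rows of $\dot X\in\mathbb R^{g\times d}$ are, up to a common scale, differences of points with the same label. In \cite{KL18}, $g=n\log n$ and $\norm{\dot X}_2=1$; our algorithm needs neither. As in that paper, $X=\sum_i\sigma_iu_iv_i^T$ has rank $d$ and $\norm{X}_2=1$, so its condition number is $\kappa(X)=1/\min_i\sigma_i$. Put
\[
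B=X^TX,\qquad Z=XB^{-1/2}=\sum_iu_iv_i^T,\qquad A=B^{-1/2}\dot X^T\dot XB^{-1/2}.
\]
Then $Z^TZ=I$ and $\norm{Z}_F=\sqrt d$. SFA projects the rows of $Z$ onto the eigenvectors of $A$ with small eigenvalues.

A \emph{$(\theta,\delta)$-cutoff} is a function $f:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\theta]$ and $0$ on $[(1+\delta)\theta,\infty)$. We call the interval in between the \emph{window}. The slow features are $Y=Zf(A)$. If $f$ is $0$ or $1$ on every eigenvalue of $A$, then $Y$ is the matrix written $A^+_{\le\theta,\delta}A_{\le\theta,\delta}Z$ in \cite{KL18}. This is automatic when the window contains no eigenvalue. We assume that $A$ has an eigenvalue at most $\theta$, since otherwise $Y$ may be zero. The state of a nonzero matrix $N$ is $\ket N=\norm{N}_F^{-1}\sum_{i,j}N_{ij}\ket i\ket j$.

\paragraph{Quantum algorithms for linear algebra}
We use the access model and two textbook algorithms. A call to a circuit may be controlled or inverted.

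\begin{theorem}[QRAM access \cite{KP17a,CGJ19}]\label{qram}
For a matrix $N$ stored in QRAM, there is a unitary $U_N$, running in time $\tilde O(1)$, whose top left block is $N/\mu(N)$. Here $\mu(N)\le\norm{N}_F$ is the normalization of the data structure used in \cite{KL18}.
\end{theorem}

No other property of $\mu$ will be used.

\begin{theorem}[Phase estimation \cite{Kit95,CEMM98}]\label{pe}
For a unitary $W$ and $\sigma,p\in(0,1/2]$, there is a circuit with $O(\sigma^{-1}\log(1/p))$ calls to $W$ that maps $\ket w\ket0$ to $\ket w\ket{\psi_\varphi}$ whenever $W\ket w=e^{i\varphi}\ket w$. Measuring $\ket{\psi_\varphi}$ gives an estimate of $\cos\varphi$ whose error is less than $\sigma$ with probability at least $1-p$. The distribution of the estimate depends only on $\cos\varphi$.
\end{theorem}

The estimate is the median of the cosines of $O(\log(1/p))$ ordinary phase estimates. The last assertion holds because replacing $\varphi$ by $-\varphi$ mirrors the distribution of each of them.

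\begin{theorem}[Amplitude amplification and estimation \cite{BHMT02}]\label{aa}
Let $V$ be a circuit and $\Pi$ a projector with $y=\Pi V\ket0\ne0$. One can prepare $y/\norm y$ with an expected $O(1/\norm y)$ calls to $V$ and $2\Pi-I$. With an expected $O(1/(\eta\norm y))$ calls, one can estimate $\norm y$ to relative error $\eta$ with probability at least $9/10$.
\end{theorem}

\section{Quantum Slow Feature Analysis}

The difficulty is that $A$ contains the factor $B^{-1/2}$, which is not stored and has norm $\kappa(X)$. Multiplying on the right by an invertible matrix does not change a column space, so we work with the column space of
\[
M=\begin{pmatrix}\sqrt\theta\,X\\ \dot X\end{pmatrix},
\qquad\text{where}\qquad M^TM=B^{1/2}(\theta I+A)B^{1/2}.
\]
The reflection about this space is $2M(M^TM)^{-1}M^T-I$. Its leading $n\times n$ block is
\[
C=2\theta X(M^TM)^{-1}X^T-I=2\theta Z(\theta I+A)^{-1}Z^T-I.
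\]
Since $Z^TZ=I$, we obtain
\begin{equation}\label{cayley}
CZ=Z\,c(A),\qquad c(\lambda)=\frac{\theta-\lambda}{\theta+\lambda}.
\end{equation}
Now $c(\lambda)\ge0$ exactly when $\lambda\le\theta$. We can therefore select the slow features by testing the sign of $C$ on the first register of $\ket Z$, the one that indexes the data points. This leads to the following theorem.

\begin{theorem}[QSFA]\label{main}
Let $X$ and $\dot X$ be stored in QRAM, let $\theta>0$, and let $\epsilon,\delta,\eta\in(0,1]$. Let $\gamma>0$ satisfy $\theta X^TX+\dot X^T\dot X\succeq\gamma^2I$. Given these parameters and $\kappa(X)$, a quantum algorithm outputs a state $\ket{\overline Y}$ with $\norm{\ket{\overline Y}-\ket Y}\le\epsilon$, where $Y=Zf(A)$ for a $(\theta,\delta)$-cutoff $f$, in expected time
\begin{equation}\label{ours}
\tilde O\left(\Big(\kappa(X)\mu(X)+\frac{\sqrt\theta\,\mu(X)+\mu(\dot X)}{\delta\gamma}\Big)\frac{\norm{Z}_F}{\norm{Y}_F}\right).
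\end{equation}
With a further factor $1/\eta$ in the time, it estimates $\norm Y_F$ to relative error $\eta$ with probability at least $9/10$.
\end{theorem}

The proof is in Appendix \ref{app:main}. An upper bound may be used in place of $\kappa(X)$. The condition on $\gamma$ does not restrict the input: since $B\succeq\kappa(X)^{-2}I$, we can always take $\gamma$ to be
\[
\tau=\sqrt\theta/\kappa(X).
\]
This number explains the relation to \eqref{printed}. The proof in \cite{KL18} applies a theorem on products of two matrices of norm one \cite[Theorem 2]{KL18} to $\dot XB^{-1/2}$. To meet that hypothesis, $B^{-1/2}$ must first be divided by $\kappa(X)$. The threshold $\theta$ on the eigenvalues of $A$ then becomes the threshold $\tau$ on the singular values of the product. Substituting in \eqref{ours} gives the published formula on this scale.

\begin{corollary}\label{recover}
Let $\theta\le1$. The algorithm runs in time \eqref{printed} with the threshold in the denominator read as $\tau$. It runs in time \eqref{printed} as written whenever $\gamma\ge\theta$.
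\end{corollary}

If the window contains eigenvalues and an exact projector is wanted, we choose the threshold at random.

\begin{corollary}\label{sharp}
At the cost of a factor $L$ in the time, the conclusions of Theorem \ref{main} hold with $f(A)$ a projector, with probability at least $9/10$ over an initial random choice. One can take $L=O(\log(2d)/\min(\epsilon^2,\eta))$. One can also take $L=O(w+1)$ if the window is known to contain at most $w$ eigenvalues.
\end{corollary}

For constant accuracy, or for polylogarithmic $w$, the factor $L$ is absorbed in $\tilde O$.

\section{A lower bound in the QRAM model}

In \eqref{printed} the condition number and $1/\delta$ are added. In \eqref{ours}, with $\gamma=\tau$, they are multiplied. The product is necessary. The rows $(1,1)$ and $(1,-1)$ have the same partial norms, so the stored norms do not reveal how many there are of each kind. SFA can be made to count them.

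\begin{theorem}[Lower bound]\label{lower}
For each integer $m\ge2$ there is a family of centred labelled datasets with $d=3$, $n=O(m^3)$, $\norm X_2=\norm{\dot X}_2=1$ and $\kappa(X)\le m$, with the following property. For $\theta=1/2$, $\delta=1/(2m)$ and $\epsilon=\eta=1/10$, the window contains no eigenvalue, and producing either output of QSFA with probability $9/10$ takes $\Omega(m^2)$ QRAM queries.
\end{theorem}

On these inputs $\mu(X)$, $\mu(\dot X)$ and $\norm Z_F/\norm Y_F$ are at most $\sqrt3$. Thus \eqref{printed} is $\tilde O(m)$, which is impossible, while \eqref{ours} is $\tilde O(m^2)$, which is optimal up to logarithms.

The proof is in Appendix \ref{app:lower}, together with two variants. The first shows that the rescaled formula of Corollary \ref{recover} cannot hold for all $\theta$. The second shows that the eigenvalues kept from the window cannot be required to form a subset determined by the input, so weights or randomness must be allowed.

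\section{Discussion}

QSFA can be carried out without implementing $A$ or $B^{-1/2}$. Each step only has to tell two separated parts of a spectrum apart. Phase estimation does this with exponentially small error, which is why the cost remains polylogarithmic in $1/\epsilon$.

The correction preserves the polylogarithmic dependence on the number of points when the other parameters are fixed. It does not concern the accuracies reported in \cite{KL18}, but estimates of the running time should use \eqref{ours}. If $\dot X$ has rank $d$ and norm one, we may take $\gamma=1/\kappa(\dot X)$, and $\kappa(\dot X)$ is tabulated there. We have not determined whether the factor $L$ in Corollary \ref{sharp} is necessary.

\appendix

\section{Quantum Slow Feature Analysis}\label{app:main}

A \emph{reflection} is a Hermitian unitary. A reflection $R$ \emph{encodes} $H$ if $H$ is a principal submatrix of $R$, on a set of basis states that can be recognized in time $\tilde O(1)$. We write $H=E^\dagger RE$, where $E$ is the inclusion of the span of these states. We keep the letter $E$ when work qubits in state $\ket0$ are appended.

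Twice we use the following fact. If $KF=FH$ with $K$ and $H$ Hermitian, then $s(K)F=Fs(H)$ for every function $s$. To see this, apply both sides to an eigenvector of $H$.

\begin{lemma}\label{reflect}
Let the reflection $R$ encode $H$, and let $0<\xi\le1/2$. Let $S_+,S_-\subseteq[-1,1]$ be at distance at least $\sigma>0$, each a union of at most two intervals.
\begin{enumerate}
\item[(i)] There is a reflection $R'$, making $O(\sigma^{-1}\log(1/\xi))$ calls to $R$, that encodes $s(H)$ for a function $s:[-1,1]\to[-1,1]$ within $\xi^2/2$ of $\pm1$ on $S_\pm$.
\item[(ii)] Suppose the spectrum of $H$ lies in $S_+\cup S_-$. Let $J$ be the reflection that is $\pm1$ on the eigenvectors of $H$ with eigenvalue in $S_\pm$. Then $R'$ implements $J$ with error $\xi$, meaning that $\norm{R'E-EJ}_2\le\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W=R(2EE^\dagger-I)$. Then $WE=RE$ and $W^\dagger E=2EH-RE$, so
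\begin{equation}\label{walk}
\tfrac12(W+W^\dagger)\,E=EH.
\end{equation}
Let $R'$ run phase estimation on $W$ with precision $\sigma/2$ and failure probability $\xi^2/4$, flip the sign if the estimate is nearer to $S_-$ than to $S_+$, and undo the phase estimation. It is conjugate to a diagonal matrix of signs, so it is a reflection.

Let $s(\cos\varphi)$ be the expected sign on an eigenvector of $W$ with eigenvalue $e^{i\varphi}$. By Theorem \ref{pe}, $s$ is well defined and has the stated bounds. The block of $R'$ in which the work qubits start and end at $\ket0$ is $s(\frac12(W+W^\dagger))$. By \eqref{walk}, $E^\dagger R'E=s(H)$, which proves (i). For (ii),
\[
(R'E-EJ)^\dagger(R'E-EJ)=2\big(I-Js(H)\big)\preceq\xi^2I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a matrix $N$, write $\widehat N=\left(\begin{smallmatrix}0&N\\N^\dagger&0\end{smallmatrix}\right)$. Its nonzero eigenvalues are plus and minus the nonzero singular values of $N$. If $N$ is a block of a unitary $U$, then $\widehat U$ is a reflection that encodes $\widehat N$. We apply Lemma \ref{reflect} three times, with an error $\xi$ fixed at the end.

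\medskip\noindent\emph{Whitening.}
Apply part (ii) to $\widehat X/\mu(X)$, with $S_+=[0,1]$ and $S_-=[-1,-1/(\kappa(X)\mu(X))]$. The resulting reflection $J_1$ fixes $(u_i,v_i)$ and negates $(u_i,-v_i)$. It therefore sends $(0,v_i)$ to $(u_i,0)$, and so $(0,v)$ to $(Zv,0)$ for every $v$. Applied to the first register of $d^{-1/2}\sum_j\ket j\ket j$, it gives $\ket Z$. This takes time $\tilde O(\kappa(X)\mu(X))$ and has error $\xi$.

\medskip\noindent\emph{Column space.}
Let $\alpha=(\theta\mu(X)^2+\mu(\dot X)^2)^{1/2}$. Rotate a new qubit from $\ket0$ to $(\sqrt\theta\mu(X)\ket0+\mu(\dot X)\ket1)/\alpha$, and apply $U_X$ or $U_{\dot X}$ according to its value. With this qubit counted as part of the row index, the circuit has $M/\alpha$ as a block.

All $d$ singular values of $M$ are at least $\gamma$. So part (ii) applies to $\widehat M/\alpha$, with $S_-=\{0\}$ and $S_+=\{h:\gamma/\alpha\le|h|\le1\}$. In time $\tilde O(\alpha/\gamma)$ and with error $\xi$, it implements the reflection $J_2$ about the range of $\widehat M$. This range is the direct sum of the column space of $M$ and $\mathbb C^d$. Hence $J_2$ encodes the matrix $C$ of \eqref{cayley}.

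\medskip\noindent\emph{Projection.}
Suppose for the moment that $J_1$ and $J_2$ are available exactly. Apply part (i) to $J_2$ and $C$, with $S_+=[0,1]$ and $S_-=[-1,-\delta/3]$. We get a reflection $R_3$ that encodes $s(C)$ and makes $q=O(\delta^{-1}\log(1/\xi))$ calls to $J_2$.

Apply $R_3$ to the first register of $\ket Z$, controlled by a qubit in state $\ket+$. Let $\Pi$ project the control onto $\ket+$, all work qubits onto $\ket0$, and the first register onto its first $n$ coordinates. By \eqref{cayley}, the component selected by $\Pi$, written as an $n\times d$ matrix, is
\[
\frac{I+s(C)}2\,\frac Z{\sqrt d}=\frac{Zf_0(A)}{\sqrt d},\qquad f_0(\lambda)=\frac{1+s(c(\lambda))}2\in[0,1].
\]
For $\lambda\le\theta$ we have $c(\lambda)\ge0$. For $\lambda\ge(1+\delta)\theta$ we have $c(\lambda)\le-\delta/(2+\delta)\le-\delta/3$. Thus $f_0$ is uniformly within $\xi$ of a $(\theta,\delta)$-cutoff $f$. Put $Y=Zf(A)$ and $a=\norm Y_F/\sqrt d$. The selected component is within $\xi$ of $a\ket Y$. Also $a\ge1/\sqrt d$, because $\norm Y_F^2=\tr f(A)^2\ge1$.

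\medskip\noindent\emph{Errors and amplification.}
Replace the call to $J_1$ and the $q$ calls to $J_2$ by their implementations, and call the resulting circuit $V$. In the exact circuit, the work qubits of each implementation are at $\ket0$ before every call. By the triangle inequality the errors add, so $y=\Pi V\ket0$ satisfies
\[
\norm{y-a\ket Y}\le(q+2)\xi.
\]
Choose $\xi$ to make the right side at most $\min(\epsilon,\eta)/(4\sqrt d)$, and hence at most $a\min(\epsilon,\eta)/4$. This needs only $\log(1/\xi)=O(\log(2d/(\delta\epsilon\eta)))$. Then $y/\norm y$ is within $\epsilon/2$ of $\ket Y$, and $\norm y$ is within $a\eta/4$ of $a$.

Theorem \ref{aa}, applied to $V$ itself, prepares $y/\norm y$ with $O(1/a)$ calls. With $O(1/(\eta a))$ calls it estimates $\norm y$ to relative error $\eta/2$, which gives $\norm Y_F=a\sqrt d$ to relative error $\eta$. Each call takes time $\tilde O(\kappa(X)\mu(X)+\alpha/(\delta\gamma))$. Since $1/a=\norm Z_F/\norm Y_F$ and $\alpha\le\sqrt\theta\mu(X)+\mu(\dot X)$, this proves \eqref{ours}.
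\end{proof}

\begin{algorithm}[H]
\caption{QSFA with phase estimation}
\begin{algorithmic}[1]
\Require $X$ and $\dot X$ in QRAM, and the parameters of Theorem \ref{main}.
\Ensure A state within $\epsilon$ of $\ket Y$, or an estimate of $\norm Y_F$.
\State Apply $J_1$ to the first register of $d^{-1/2}\sum_j\ket j\ket j$.
\State Controlled by a qubit in state $\ket+$, apply $R_3$ to the same register, using calls to $J_2$.
\State Amplify the component selected by $\Pi$, or estimate its norm and multiply by $\sqrt d$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Corollary \ref{sharp}]
Let $\theta_i=(1+i\delta/L)\theta$. Choose $i\in\{0,\dots,L-1\}$ uniformly, and run the algorithm with threshold $\theta_i$, precision $\delta/(2L)$ and errors $\epsilon/2$, $\eta/2$. The same $\gamma$ is valid. Since $\theta_i\le2\theta$, the new window lies in $(\theta_i,\theta_{i+1})$ and the time bound grows by $O(L)$. If $L\ge10w$, this window has no eigenvalue with probability at least $9/10$. This proves the claim for $L=O(w+1)$.

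For the other choice of $L$, let $P_i$ be the spectral projector of $A$ for $[0,\theta_i]$, and let $k_i\ge1$ be its rank. The nonnegative numbers $\ln(k_{i+1}/k_i)$ sum to at most $\ln d$. With probability at least $9/10$, the chosen one is at most $\beta=10\ln(2d)/L$. The matrix $Y$ of this run satisfies
\[
\tr(Y^TZP_i)=\norm{ZP_i}_F^2=k_i\le\norm Y_F^2\le k_{i+1}.
\]
Hence $1\le\norm Y_F/\norm{ZP_i}_F\le e^{\beta/2}$ and $\norm{\ket Y-\ket{ZP_i}}^2\le2-2e^{-\beta/2}\le\beta$. Take $L$ large enough that $\beta\le\min(\epsilon^2,\eta)/4$. Both outputs then have the required accuracy for $ZP_i$.
\end{proof}

\section{The lower bound}\label{app:lower}

We use a result of Nayak and Wu \cite[Corollary 1.2]{NW99}. For $\ell<\ell'\le N/2$, deciding with bounded error whether $z\in\{0,1\}^N$ has weight $\ell$ or $\ell'$ takes $\Omega(\sqrt{\ell(N-\ell)}/(\ell'-\ell))$ quantum queries, even in expectation.

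\begin{proof}[Proof of Theorem \ref{lower}]
Let $N=m^3$, and let $z\in\{0,1\}^N$ have weight $t\in\{m-1,m+1\}$. Finding $t$ takes $\Omega(m^2)$ queries to $z$. Consider the orthonormal basis
\[
u=(1,1,0)/\sqrt2,\qquad v=(1,-1,0)/\sqrt2,\qquad e=(0,0,1).
\]
Let $x_i=u$ if $z_i=0$ and $x_i=v$ if $z_i=1$. The dataset consists of these classes of two points:
\begin{itemize}
\item $(x_i,x_i)$ and $(-x_i,-x_i)$ for each $i\le N$;
\item $2m$ classes $(v,-v)$;
\item $2N$ classes $(e,-e)$.
\end{itemize}
Its mean is zero. Let $X$ list the points, divided by $\sqrt{4N}$. Let $\dot X$ list the difference within each class, divided by $\sqrt{8N}$. (To have order $n\log n$ rows, repeat all the differences equally often and rescale; nothing below changes.) In the basis $u,v,e$,
\[
B=\diag\Big(1-\frac tN,\frac{m+t}N,1\Big),\qquad
\dot X^T\dot X=\diag\Big(0,\frac mN,1\Big),\qquad
A=\diag\Big(0,\frac m{m+t},1\Big).
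\]
So $\norm X_2=\norm{\dot X}_2=1$, and $B\succeq(m/N)I$ gives $\kappa(X)\le m$.

The labels, the matrix $\dot X$ and the absolute values of the entries of $X$ do not depend on $z$. Neither, therefore, does any stored norm. Each entry of $X$ depends on at most one bit of $z$. A QRAM query in superposition can thus be simulated with $O(1)$ queries to $z$.

If $t=m+1$, the middle eigenvalue of $A$ is less than $\theta=1/2$. If $t=m-1$, it is $\frac12(1+\frac1{2m-1})>(1+\delta)\theta$. In both cases the window has no eigenvalue, and $Y$ is $Z(uu^T+vv^T)$ or $Zuu^T$ respectively. Its norm is $\sqrt2$ or $1$, so an estimate with relative error $1/10$ determines $t$.

For the state, measure the second register of $\ket Y$ in the basis $u,v,e$. The outcome $v$ has probability $1/2$ or $0$. With error $1/10$ and failure probability $1/10$, these become at least $0.9(1/\sqrt2-0.1)^2>0.3$ and at most $0.11$. A constant number of runs again determines $t$.
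\end{proof}

\noindent\emph{Large thresholds.}
Regroup the points $\pm e$ into classes $(e,e)$ and $(-e,-e)$, and rescale $\dot X$ to norm one. Then $B$ is unchanged and $A=\diag(0,N/(m+t),0)$. Take $\theta=N/(2m)$ and the same $\delta$. Now $\norm Y_F^2$ is $3$ or $2$ according to $t$, so estimating the norm with $\eta=1/20$ takes $\Omega(m^2)$ queries. But $\tau^2=(m+t)/(2m)=\Theta(1)$, so \eqref{printed} with $\tau$ in the denominator is still $\tilde O(m)$. Some upper bound on $\theta$ is therefore needed in Corollary \ref{recover}.

\medskip\noindent\emph{Eigenvalues in the window.}
In the original construction take instead $N=4m$ and $\theta=\delta=1/2$. Let the first $2m$ bits of $z$ be arbitrary and the others zero. Then $\kappa(X)\le2$, and both \eqref{printed} and \eqref{ours} are polylogarithmic in $m$.

Suppose an algorithm produced the outputs of QSFA for a projector $f(A)$ determined by the input. Whether $v$ is kept would be a total Boolean function of $2m$ bits, computable from a constant number of runs. This function is $0$ at $z=0$ and $1$ whenever $t>m$. Its deterministic query complexity $D$ is therefore at least $m$. The bounded-error quantum query complexity of every total Boolean function is $\Omega(D^{1/6})$ \cite{BBC01}, so such an algorithm needs $\Omega(m^{1/6})$ queries.

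\end{document}
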